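# Symmetric nonlinear control of large vehicular platoons: convergence rate and quadratic sensitivity to external disturbances

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a platoon of $N$ identical double-integrator vehicles under symmetric bidirectional control. Hao and Barooah proved that with linear position and velocity feedback the $\mathcal L_2$ gain from disturbances to position errors has order $N^3$. We show that a nonlinear controller from their own class reduces this to order $N^2$. The controller is memoryless, globally Lipschitz, the same for all vehicles, and independent of $N$. Its position feedback is a linear function plus $\delta$ times an explicit self-similar function. For all $\delta\ge0$ below an absolute threshold, which we do not compute, the gain has exact order $N^3/(1+\delta N)$, and all initial errors decay exponentially at a rate of order at least $(1+\delta N)/N^2$. No nearest-neighbor relative feedback with bounded gain improves on the order $N^2$. We also show that on every connected undirected graph, controllers in a finite positive sector have gain $O(\lambda_1^{-3/2})$, where $\lambda_1$ is the smallest eigenvalue of the grounded Laplacian. This order is exact when the feedback functions are differentiable at the origin.

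## I. Introduction

In the platoon problem, $N$ vehicles follow a reference vehicle at prescribed spacings, using only relative measurements of their neighbors. Linear feedback amplifies disturbances as the platoon grows, both in the predecessor-following architecture [2] and in the symmetric bidirectional one [3].

Hao and Barooah [1] quantified this through the *amplification factor* $AF$, the $\mathcal L_2$ gain from all disturbances to all position errors. For linear control they proved that $AF$ is exponential in $N$ under predecessor following and has order $N^3$ under symmetric bidirectional control. In the latter case the stability margin has order $1/N^2$. For nonlinear controllers they proved asymptotic stability and left the scaling laws open. Their simulations showed little benefit from nonlinearity in the symmetric architecture.

Better scaling has since been obtained by giving up symmetry. A continuum approximation in [4] indicates that asymmetric velocity feedback raises the stability margin to order $1/N$. Herman, Knorn and Ahlén [5] proved that it lowers the bound on the peak energy, per unit of disturbance energy, from order $N^2$ to order $N$. The serial consensus of Hansson and Tegling [6] gives $AF=O(N^2)$ on a directed path, using information from two vehicles ahead. For linear control on undirected graphs, further lower bounds appear in [7].

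In this paper we reach the order $N^2$ without changing the symmetric architecture or the controller class of [1]. Only the shape of the position feedback function changes, by an arbitrarily small amount $\delta$ in Lipschitz norm. For small $\delta$ we prove, uniformly in $N$ and $\delta$, that
$$AF\asymp \frac{N^3}{1+\delta N}.$$
The case $\delta=0$ is the cubic law of [1]. Each fixed small $\delta>0$ gives order $N^2$, a convergence rate of order at least $1/N$, and the energy bound that [5] obtains from asymmetry. To our knowledge, this is the first identical, memoryless, symmetric nearest-neighbor law that is independent of $N$ and beats the order $N^3$.

The intuition is that a linear platoon has long waves with small relative velocities, which are hardly damped. A nonlinearity can steepen these waves until the damping acts on them. Since $AF$ is a supremum over all amplitudes, the feedback must be nonlinear at every amplitude.

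Our proof borrows from the theory of conservation laws. Decay caused by nonlinearity goes back to Glimm and Lax [9]. We use entropy pairs in the manner of Lax [10] and the quadratic expression in two such pairs introduced by Tartar [11] and DiPerna [12], whose theory Chen and Frid [13] used to prove decay. We access this expression through a discrete form of Varadhan's interaction identity; see [14]. The new step is the construction of a feedback function for which a sum of these expressions is positive definite. It relies on Beurling's gap theorem [15] and yields a Lyapunov function with constants independent of $N$. Our proof that $N^2$ is optimal adapts the finite-propagation argument of Farnam and Sarlette [8].

Section II states the problem. Section III treats stability, and Section IV treats sensitivity to disturbances. Section V concludes, and the Appendix constructs the entropy pairs.

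## II. Graph theory and problem statement

### A. Graph theory

The information graph is a connected undirected graph on $\{0,1,\dots,N\}$, where $0$ is the reference vehicle. Let $\mathcal N_i$ be the set of neighbors of $i$. Orient the edges arbitrarily, and let $M$ be the edge–vertex incidence matrix with the column of vertex $0$ removed. The grounded Laplacian is $L_g=M^TM$. Its smallest eigenvalue $\lambda_1$ is positive, and testing with the all-ones vector gives $\lambda_1\le1$.

The *platoon* is the path $0,1,\dots,N$. For this graph [1],
$$\lambda_1=4\sin^2\frac{\pi}{2(2N+1)}\asymp N^{-2}.$$

### B. Problem statement

Let $p_i$ be the position tracking error of vehicle $i$, with $p_0\equiv0$. As in [1],
$$\ddot p_i=u_i+w_i,\qquad u_i=-\sum_{j\in\mathcal N_i}\big(f(p_i-p_j)+g(\dot p_i-\dot p_j)\big),\tag{1}$$
where $f,g$ are odd and locally Lipschitz. With $f,g$ acting entrywise, this reads
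$$\ddot p=-M^T\big(f(Mp)+g(M\dot p)\big)+w.\tag{2}$$
Write $\|\cdot\|$ for the Euclidean norm and $\|w\|_\tau^2=\int_0^\tau\|w(t)\|^2dt$. For zero initial errors, the amplification factor is
$$AF=\sup_{\tau>0}\ \sup_{0<\|w\|_\tau<\infty}\frac{\|p\|_\tau}{\|w\|_\tau}.$$
For linear control it is the $H_\infty$ norm.

For the platoon, set
$$z_i=p_i-p_{i-1},\qquad v_i=\dot p_i,\qquad y_i=v_i-v_{i-1}\qquad(1\le i\le N),$$
with $v_0=z_{N+1}=y_{N+1}=0$. The state is $x=(U_1,\dots,U_N)$, where $U_i=(z_i,v_i)$, and (1) becomes
$$\dot z_i=y_i,\qquad \dot v_i=f(z_{i+1})-f(z_i)+g(y_{i+1})-g(y_i)+w_i.\tag{3}$$

The velocity feedback may be any odd function satisfying, for some $0<b_0\le b_1$,
$$yg(y)\ge b_0y^2,\qquad |g(y)-g(y')|\le b_1|y-y'|.\tag{4}$$
In particular it may be linear. For $k_0>0$ and $\delta\ge0$, our position feedback is
$$f_\delta(z)=k_0\big(z+\delta\varphi(z)\big),\qquad \varphi(z)=\sum_{n\in\mathbb Z}4^{-n}\Psi(4^nz),\qquad \Psi(z)=\frac{\sin^6z\,\cos18z}{z^3}.\tag{5}$$

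The function $\Psi$ is odd and entire, and $\Psi(z)=O(z^3)$ at zero. On the real line, $\Psi$ and each of its derivatives are $O(|z|^{-3})$ at infinity. Hence the series may be differentiated three times for $z\ne0$, and $\varphi(4z)=4\varphi(z)$. The even function
$$h(z)=\varphi'(z)=\sum_n\Psi'(4^nz)\qquad(z\neq0)$$
satisfies $h(4z)=h(z)$, and we put $h(0)=0$. Scaling gives
$$\sum_n|\Psi'(4^nz)|\le C,\qquad |h'(z)|\le C/|z|,\qquad |h''(z)|\le C/z^2.\tag{6}$$
Thus $f_\delta$ is odd and globally Lipschitz, with slopes within $k_0\delta\|h\|_\infty$ of $k_0$. For small $\delta$ it is strictly increasing and satisfies the sector conditions of [1].

The letters $c,C$ denote positive constants that may change from line to line. They never depend on $N$ or $\delta$.

## III. Stability analysis

**Theorem 1.** *There is an absolute constant $\delta_0>0$ with the following property. Consider the platoon (3) with $f=f_\delta$, $0\le\delta\le\delta_0$, and an odd $g$ satisfying (4). Put $\gamma=(1+\delta N)/N^2$. For every $N\ge1$, every initial state and every locally integrable disturbance,*
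$$\|x(t)\|\le Ce^{-c\gamma t}\|x(0)\|+C\int_0^te^{-c\gamma(t-\tau)}\|w(\tau)\|\,d\tau,\tag{7}$$
*where $c,C$ depend only on $k_0,b_0,b_1$.*

**Remark 1.** For fixed $\delta>0$, the guaranteed rate has order $1/N$, against the stability margin of order $1/N^2$ for linear control. The prefactor is independent of $N$, so the faster decay comes with uniformly bounded transients in $\|x\|$.

Put $m(z)=1+\delta h(z)$. An *entropy pair* consists of a $C^1$ function $\eta$ and a locally Lipschitz function $q$ of $U=(z,v)\in\mathbb R^2$ such that
$$\partial_vq=\partial_z\eta\ \text{ everywhere},\qquad \partial_zq=m(z)\,\partial_v\eta\ \text{ for }z\ne0.\tag{8}$$
For a function $T$ on $\mathbb R^2$, define
$$\mathcal ST(U)=\sum_a a^4\,T(U/a).$$
Here and below, $a$ ranges over $\{4^n:n\in\mathbb Z\}$. Theorem 1 rests on the next proposition, which is proved in the Appendix.

**Proposition 1.** *There are absolute constants $\delta_0\in(0,1]$, $J$ and $C$ such that, for $0\le\delta\le\delta_0$, we have $\frac12\le m\le\frac32$ and there are entropy pairs $(\eta_\ell,q_\ell)$ and $(\tilde\eta_\ell,\tilde q_\ell)$, $1\le\ell\le J$, with these properties.*

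1. *Each pair satisfies $|\eta(U)|+|q(U)|\le C\min(|U|^3,1)$, and $\nabla\eta$ is $C$-Lipschitz.*
2. *For all $z,v$, we have $q_\ell(z,0)=\partial_v\eta_\ell(z,0)=0$ and $\tilde q_\ell(0,v)=0$.*
3. *The function $T=\sum_\ell(q_\ell\tilde\eta_\ell-\eta_\ell\tilde q_\ell)$ satisfies $\mathcal ST(U)\ge\delta|U|^4$ for all $U$.*

*Proof of Theorem 1.* Rescaling time reduces the problem to $k_0=1$, so that $f'=m$. Set
$$d_i=z_{i+1}-z_i,\qquad D=\|d\|^2+\|y\|^2,\qquad \Delta_i=|d_i|+|y_i|+|y_{i+1}|.$$
Then $\sum_i\Delta_i^2\le6D$. Since $v_0=z_{N+1}=0$, telescoping gives $v_i^2\le2\|v\|\|y\|$ and $z_i^2\le2\|z\|\|d\|$. Consequently
$$\max_i|U_i|^2\le2\|x\|\sqrt D,\qquad D\ge\frac{\|x\|^2}{4N^2}.\tag{9}$$

*Step 1: a modified energy.* Let
$$E=\sum_i\Big(\tfrac12v_i^2+\int_0^{z_i}f\Big),\qquad R=\sum_iv_id_i.$$
Then $\frac14\|x\|^2\le E\le\frac34\|x\|^2$ and $|R|\le\|x\|^2$. Summation by parts in (3) gives
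$$\dot E=-\sum_iy_ig(y_i)+v^Tw\le-b_0\|y\|^2+\|x\|\|w\|.$$
It also gives $\sum_iv_i\dot d_i=-\|y\|^2$. Using $f'\ge\frac12$, we obtain
$$\begin{aligned}\dot R&\ge\tfrac12\|d\|^2-2b_1\|d\|\|y\|-\|y\|^2-2\|x\|\|w\|\\&\ge\tfrac14\|d\|^2-(1+4b_1^2)\|y\|^2-2\|x\|\|w\|.\end{aligned}$$
Take $\kappa=\min\{1/8,\ b_0/(2+8b_1^2)\}$ and $H=E-\kappa R$. Then
$$\tfrac18\|x\|^2\le H\le\|x\|^2,\qquad \dot H\le-cD+C\|x\|\|w\|.\tag{10}$$

*Step 2: discrete entropy balance.* For any pair $(\eta,q)$ of Proposition 1, put
$$\eta^a(U)=a^2\eta(U/a),\qquad q^a(U)=a^2q(U/a).$$
This is again an entropy pair, because $m(4z)=m(z)$. Uniformly in $a$, the gradient $\nabla\eta^a$ is $C$-Lipschitz and vanishes at zero. Moreover,
$$|\eta^a(U)|\le C\omega_a(U),\qquad \omega_a(U):=\min(a^2,|U|^3/a),\qquad \sum_a\omega_a(U)\le C|U|^2.\tag{11}$$
Define the fluxes
$$F_i=q^a(z_{i+1},v_i)+\partial_v\eta^a(z_{i+1},v_i)\,g(y_{i+1}),\qquad 0\le i\le N.$$
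Integrating (8) along horizontal and vertical segments gives
$$\begin{aligned}q^a(z_{i+1},v_i)-q^a(U_i)&=\partial_v\eta^a(U_i)\big(f(z_{i+1})-f(z_i)\big)+O(d_i^2),\\ q^a(U_i)-q^a(z_i,v_{i-1})&=\partial_z\eta^a(U_i)\,y_i+O(y_i^2).\end{aligned}$$
In the terms of $F_i$ and $F_{i-1}$ that contain $g$, moving the argument of $\partial_v\eta^a$ to $U_i$ costs $O(|d_i||y_{i+1}|+y_i^2)$. Comparing with (3), we find
$$\frac d{dt}\eta^a(U_i)=F_i-F_{i-1}+\rho_i,\qquad \sum_i|\rho_i|\le C\big(D+\|x\|\|w\|\big).\tag{12}$$
Since $|\nabla\eta^a(U_i)|\le C|U_i|$, the same expansions give
$$|F_i-q^a(U_i)|+|F_{i-1}-q^a(U_i)|\le C\big(|U_i|\Delta_i+\Delta_i^2\big).\tag{13}$$

*Step 3: the interaction functional.* Define
$$I_\ell^a=\sum_{1\le i\le j\le N}\eta_\ell^a(U_i)\,\tilde\eta_\ell^a(U_j),\qquad I=\sum_{\ell=1}^J\sum_aI_\ell^a.$$
By (11),
$$|I|\le C\sum_a\Big(\sum_i\omega_a(U_i)\Big)^2\le C\|x\|^4.\tag{14}$$
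Also $\|\nabla I_\ell^a\|\le C\|x\|\sum_i\omega_a(U_i)$. The series of gradients therefore converges locally uniformly, and $I$ may be differentiated termwise.

Fix $\ell$ and $a$, and let $F_i,\tilde F_i$ be the fluxes of the two pairs. Property 2 gives $F_0=\tilde F_N=0$. After substituting (12), the sums telescope:
$$\dot I_\ell^a=\sum_i\Big(F_i\,\tilde\eta_\ell^a(U_i)-\eta_\ell^a(U_i)\,\tilde F_{i-1}\Big)+O\Big((D+\|x\|\|w\|)\sum_i\omega_a(U_i)\Big).$$
Use (13) to replace $F_i$ by $q_\ell^a(U_i)$ and $\tilde F_{i-1}$ by $\tilde q_\ell^a(U_i)$. Summing over $\ell$ and $a$, with (11) and $\Delta_i^2\le6D$, yields
$$\Big|\dot I-\sum_i\mathcal ST(U_i)\Big|\le C\Big(\sum_i|U_i|^3\Delta_i+\|x\|^2D+\|x\|^3\|w\|\Big).$$
By (9) and the Cauchy–Schwarz inequality,
$$\sum_i|U_i|^3\Delta_i\le2\|x\|\sqrt D\cdot\|x\|\sqrt{6D}\le C\|x\|^2D.$$
Property 3 and $\sum_i|U_i|^4\ge\|x\|^4/N$ now imply
$$\dot I\ge\frac\delta N\|x\|^4-C\|x\|^2D-C\|x\|^3\|w\|.\tag{15}$$

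*Step 4: the Lyapunov function.* Let $V=H^2-\kappa'I$, where $\kappa'>0$ is small and depends only on $b_0,b_1$. By (10), (14) and (15), we have $V\asymp\|x\|^4$ and
$$\dot V\le-c\|x\|^2D-\frac{\kappa'\delta}N\|x\|^4+C\|x\|^3\|w\|.$$
The second inequality in (9) turns this into
$$\dot V\le-c\gamma V+CV^{3/4}\|w\|.$$
Wherever $V>0$, it follows that $\frac d{dt}V^{1/4}\le-c\gamma V^{1/4}+C\|w\|$. Integrating from time zero, or from the last zero of $V$, gives (7). ∎

## IV. Sensitivity to external disturbances

### A. Sensitivity with the self-similar controller

The next theorem is our main result.

**Theorem 2.** *Under the assumptions of Theorem 1, for all $N\ge1$ and $0\le\delta\le\delta_0$,*
$$c\,\frac{N^3}{1+\delta N}\le AF\le C\,\frac{N^3}{1+\delta N},\tag{16}$$
*where $c,C$ depend only on $k_0,b_0,b_1$. In particular, $AF=\Theta(N^2)$ for each fixed $\delta\in(0,\delta_0]$.*

*Moreover, let $f$ be any odd function such that $f(z)-k_0z$ is $L$-Lipschitz. The platoon with this $f$ and the same $g$ satisfies*
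$$AF\ge\frac1{L\lambda_1+b_1\sqrt{k_0}\,\lambda_1^{3/2}}\ge c\,\frac{N^3}{1+LN}.\tag{17}$$

**Remark 2.** By (17), no odd perturbation of the position feedback with the same Lipschitz size beats (5) by more than a constant factor, at any platoon length.

*Proof of Theorem 2.* Young's convolution inequality applied to (7) gives $\|x\|_\tau\le C\gamma^{-1}\|w\|_\tau$. Since $p_i=\sum_{j\le i}z_j$, we have $\|p\|\le N\|x\|$. This proves the upper bound.

For (17), let $\psi$ be a unit eigenvector of $L_g$ for $\lambda_1$, and let $\omega=\sqrt{k_0\lambda_1}$. Take a smooth function $\chi$ that vanishes near zero and equals one for $t\ge1$. Prescribe
$$p(t)=\varepsilon\,\chi(t)\sin(\omega t)\,\psi,\qquad\varepsilon>0,\tag{18}$$
and define $w$ by (2). For $t\ge1$ we have $\ddot p+k_0L_gp=0$.

On the platoon, any $K$-Lipschitz function $F$ with $F(0)=0$ satisfies
$$|(M^TF(Mp))_i|=|F(z_i)-F(z_{i+1})|\le K|(L_gp)_i|.$$
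Apply this to $f(z)-k_0z$, and to $g$ with $\dot p$ in place of $p$. For $t\ge1$ we get
$$\|w(t)\|\le\varepsilon\lambda_1\big(L|\sin\omega t|+b_1\omega|\cos\omega t|\big).$$
Letting $\tau\to\infty$ in $\|p\|_\tau/\|w\|_\tau$ proves (17). Taking $L=k_0\delta\|h\|_\infty$ gives the lower bound in (16). ∎

**Corollary 1.** *Under the assumptions of Theorem 1, with $\delta>0$ and zero initial errors, for every $1\le r\le\infty$,*
$$\|x\|_{\mathcal L_r}\le\frac{CN}\delta\|w\|_{\mathcal L_r},\qquad \|p\|_{\mathcal L_r}\le\frac{CN^2}\delta\|w\|_{\mathcal L_r},\qquad \sup_t\|x(t)\|^2\le\frac{CN}\delta\|w\|_{\mathcal L_2}^2.$$
*The norm across vehicles is Euclidean in each case.*

*Proof.* Apply the inequalities of Young and Cauchy–Schwarz to (7), with $\gamma\ge\delta/N$. ∎

The order $N^2$ is optimal even among asymmetric, heterogeneous and dynamic nearest-neighbor laws of bounded gain. To state this, put
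$$X_i(t)=\max_{0\le t'\le t}\big(|z_i(t')|+|\dot z_i(t')|\big),\qquad X_0=X_{N+1}=0.$$

**Proposition 2.** *Suppose that a well-posed control law for $\ddot p_i=u_i+w_i$ satisfies $|u_i(t)|\le K(X_i(t)+X_{i+1}(t))$. Then $AF\ge c_KN^2$ for $N\ge N_K$, where $c_K>0$ and $N_K$ depend only on $K$.*

*Proof.* Take $w_i\equiv1$ and set $u_0=0$. Then $\ddot z_i=u_i-u_{i-1}+\mathbf 1_{i=1}$, so
$$X_i(t)\le\int_0^t\big(X_i+K(X_{i-1}+2X_i+X_{i+1})+\mathbf 1_{i=1}\big).$$
With $\Lambda=1+5K$, Gronwall's inequality gives $\sum_i2^iX_i(t)\le2e^{\Lambda t}$.

Let $\tau=N/(4\Lambda)$. For $t\le\tau$, $i\ge N/2$ and large $N$,
$$|u_i(t)|\le2K\big(e^{1/4}/\sqrt2\big)^N\le\tfrac12.$$
These vehicles satisfy $p_i(t)\ge t^2/4$. Hence $\|p\|_\tau^2\ge N\tau^5/160$, while $\|w\|_\tau^2=N\tau$. Therefore $AF\ge\tau^2/\sqrt{160}$. ∎

### B. Sensitivity with general sector-bounded controllers

A function $f$ lies in the sector $[k_1,k_2]$ if $k_1z^2\le zf(z)\le k_2z^2$ for all $z$. The next result extends the linear scaling law of [1] for undirected graphs to such controllers.

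**Theorem 3.** *Consider (1) on a connected undirected graph. Let $f$ and $g$ lie in finite sectors $[k_1,k_2]$ and $[b_0,b_1]$ with $k_1,b_0>0$. Then*
$$AF\le C\lambda_1^{-3/2},$$
*where $C$ depends only on the sectors. If, in addition, $(f(z)/z,\,g(z)/z)$ has a limit $(k_*,b_*)$ as $z\to0$ or as $z\to\infty$, then*
$$AF\ge\frac1{b_*\sqrt{k_*}\,\lambda_1^{3/2}}.$$

*Proof.* Let $v=\dot p$ and $E=\frac12\|v\|^2+\sum_j\int_0^{(Mp)_j}f$. The energy balance is
$$E(\tau)+b_0\|Mv\|_\tau^2\le\|v\|_\tau\|w\|_\tau.$$
Since $\lambda_1\|v\|^2\le\|Mv\|^2$, it follows that
$$\|Mv\|_\tau\le C\lambda_1^{-1/2}\|w\|_\tau,\qquad\|v\|_\tau\le C\lambda_1^{-1}\|w\|_\tau,\qquad E(\tau)\le C\lambda_1^{-1}\|w\|_\tau^2.$$
Multiplying (2) by $p^T$ and integrating gives
$$k_1\|Mp\|_\tau^2\le\|v\|_\tau^2+|p(\tau)^Tv(\tau)|+\|Mp\|_\tau\big(b_1\|Mv\|_\tau+\lambda_1^{-1/2}\|w\|_\tau\big).$$
The boundary term is at most $C\lambda_1^{-1/2}E(\tau)$. As $\lambda_1\le1$, we obtain $\|Mp\|_\tau\le C\lambda_1^{-1}\|w\|_\tau$. The upper bound follows from $\|p\|\le\lambda_1^{-1/2}\|Mp\|$.

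For the lower bound, use (18) with $\omega=\sqrt{k_*\lambda_1}$. Fix $\tau$, and let $\varepsilon\to0$ or $\varepsilon\to\infty$ as appropriate. By dominated convergence, $w/\varepsilon$ tends in $\mathcal L_2(0,\tau)$ to the disturbance required by the linear law $(k_*,b_*)$. For $t\ge1$ this disturbance is $b_*\lambda_1\omega\cos(\omega t)\psi$. Now let $\tau\to\infty$. ∎

**Remark 3.** For platoons, Theorem 3 gives $AF=\Theta(N^3)$ for every controller in these sectors that is differentiable at the origin. This explains why (5) contains arbitrarily small scales.

Smoothness can be recovered at the cost of a small offset. Deleting the terms $n>n_0$ in (5) gives a real-analytic function, uniformly within $C\delta4^{-n_0}$ of $f_\delta$. Treating the difference as a disturbance shows that this controller satisfies (7) with $\|w\|$ replaced by $\|w\|+C\delta4^{-n_0}\sqrt N$.

## V. Conclusion

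An arbitrarily small self-similar perturbation of the position feedback reduces the amplification factor of a symmetric bidirectional platoon from order $N^3$ to order $N^2$. This is the best order available to nearest-neighbor relative feedback with bounded gain. The same perturbation raises the convergence rate from order $1/N^2$ to order at least $1/N$.

The threshold $\delta_0$ and the constants in the upper bounds come from a separation argument, and we give no numerical values for them. The proof uses identical vehicles, exact self-similarity of $f_\delta$, and the path structure. We do not know whether the improvement survives unequal masses or extends to lattices of higher dimension.

## Appendix

We prove Proposition 1 after three lemmas. Throughout, $i$ is the imaginary unit and
$$0\le\delta\le\min\{1,\,1/(2\|h\|_\infty)\}.$$
Constants may depend on the frequencies and test functions under consideration, but not on $\delta$.

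### A. A family of entropy pairs

For $k>0$, let $A_k,B_k$ solve $Y''+k^2m(z)Y=0$ with
$$A_k(0)=1,\quad A_k'(0)=0,\qquad B_k(0)=0,\quad B_k'(0)=k.$$
Put $P_k=B_k'/k$ and $Q_k=-A_k'/k$. The functions $A_k,P_k$ are even and $B_k,Q_k$ are odd. For $z\ne0$,
$$A_k'=-kQ_k,\quad Q_k'=kmA_k,\qquad B_k'=kP_k,\quad P_k'=-kmB_k.\tag{19}$$

**Lemma 1.** *For each $k>0$, these four functions are bounded on $\mathbb R$, uniformly in $\delta$.*

*Proof.* Gronwall's inequality handles bounded intervals, so by parity it suffices to consider large positive $z$. For a solution $Y$, put
$$\mathcal E=\sqrt m\,Y^2+\frac{(Y')^2}{k^2\sqrt m},\qquad\theta=\frac{m'}{2k^2m^{3/2}}.$$
Differentiation gives $\mathcal E'=-\theta(YY')'$, and hence $(\mathcal E+\theta YY')'=\theta'YY'$.

We have $|YY'|\le k\mathcal E/2$. By (6), $\theta=O(1/z)$ and $\theta'=O(1/z^2)$. For large $z$, the quantity $\mathcal E+\theta YY'$ is thus comparable to $\mathcal E$, and its logarithmic derivative is $O(1/z^2)$. It is therefore bounded. ∎

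Let $\mathcal A$ be the space of finite real sums $\alpha(\xi)=\sum_kc_k\sin k\xi$, with frequencies $k>0$, such that $\alpha'(0)=\sum_kkc_k=0$. For $\alpha\in\mathcal A$ define
$$\begin{aligned}\eta_\alpha&=\sum_kc_kB_k(z)\cos kv,&\qquad q_\alpha&=\sum_kc_kP_k(z)\sin kv,\\ \tilde\eta_\alpha&=\sum_kc_kA_k(z)\sin kv,&\tilde q_\alpha&=\sum_kc_kQ_k(z)\cos kv.\end{aligned}$$
By (19), these are two entropy pairs, and they have property 2 of Proposition 1. By Lemma 1 and (19), they are bounded and the entropies have Lipschitz gradients.

Up to $O(|U|^3)$, the functions multiplying $c_k$ in the four sums are $kz$, $kv$, $kv$ and $k(z+\delta\varphi(z))$. These terms cancel because $\sum kc_k=0$. Property 1 follows, and it remains to arrange property 3.

### B. Expansion in $\delta$

Use the coordinates $r=v+z$ and $s=v-z$. For $\alpha,\beta\in\mathcal A$, define
$$T_{\alpha\beta}=q_\alpha\tilde\eta_\beta-\eta_\alpha\tilde q_\beta,\qquad W_\alpha(r,s)=\int_s^rh\Big(\frac{\xi-s}2\Big)\alpha'(\xi)\,d\xi,$$
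$$G_{\alpha\beta}(r,s)=\beta(r)W_\alpha(r,s)-\alpha(r)W_\beta(r,s).$$

**Lemma 2.** *As $\delta\downarrow0$, locally uniformly in $U$,*
$$\begin{aligned}T_{\alpha\beta}&\to T^0_{\alpha\beta}:=\tfrac12\big(\alpha(r)\beta(s)+\alpha(s)\beta(r)\big),\\ \frac{T_{\alpha\beta}-T_{\beta\alpha}}\delta&\to T^1_{\alpha\beta}:=\tfrac14\big(G_{\alpha\beta}(r,s)+G_{\alpha\beta}(s,r)\big).\end{aligned}$$
*Both left sides are bounded in absolute value by $C\min(|U|^5,|U|)$.*

*Proof.* Locally uniformly, $A_k,P_k\to\cos kz$ and $B_k,Q_k\to\sin kz$. Thus
$$q_\alpha,\tilde\eta_\alpha\to\tfrac12(\alpha(r)+\alpha(s)),\qquad \eta_\alpha,\tilde q_\alpha\to\tfrac12(\alpha(r)-\alpha(s)).\tag{20}$$
This gives the first limit, and property 1 gives its bound.

For the second limit, put $\zeta_k=(P_k-A_k)+i(Q_k-B_k)$. By (19),
$$\zeta_k'=-ik\zeta_k+ik\delta h\,(A_k+iB_k),\qquad\zeta_k(0)=0,$$
so
$$\zeta_k(z)=ik\delta\int_0^ze^{-ik(z-t)}h(t)\,(A_k+iB_k)(t)\,dt.\tag{21}$$
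Define
$$Z_\alpha=(q_\alpha-\tilde\eta_\alpha)+(\tilde q_\alpha-\eta_\alpha)=\sum_kc_k\operatorname{Im}\big(\zeta_k(z)e^{ikv}\big).$$
Equation (21) gives $|\zeta_k|\le C\delta|z|$, and $\zeta_k=ik\delta\varphi(z)+O(\delta z^2)$ near zero. Since $\sum kc_k=0$,
$$|Z_\alpha|\le C\delta\min(|U|^2,|U|).\tag{22}$$
It also gives, locally uniformly,
$$\frac{Z_\alpha}\delta\to\int_0^zh(t)\,\alpha'(s+2t)\,dt=\tfrac12W_\alpha(r,s).\tag{23}$$

Write $(\alpha\leftrightarrow\beta)$ for the preceding terms with $\alpha$ and $\beta$ exchanged. Then
$$\begin{aligned}T_{\alpha\beta}-T_{\beta\alpha}&=(q_\alpha-\tilde\eta_\alpha)\tilde\eta_\beta+(\tilde q_\alpha-\eta_\alpha)\eta_\beta-(\alpha\leftrightarrow\beta)\\&=\tfrac12Z_\alpha(z,v)(\tilde\eta_\beta+\eta_\beta)+\tfrac12Z_\alpha(-z,v)(\tilde\eta_\beta-\eta_\beta)-(\alpha\leftrightarrow\beta).\end{aligned}$$
The second equality holds because $q_\alpha-\tilde\eta_\alpha$ is even in $z$ and $\tilde q_\alpha-\eta_\alpha$ is odd in $z$. The reflection $z\mapsto-z$ exchanges $r$ and $s$, so (20) and (23) give the limit. The bound follows from (22) and property 1. ∎

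### C. Spectral gaps

We use the following classical result [15, Ch. VII.A].

**Beurling's gap theorem.** *Let a finite complex measure on $\mathbb R$ vanish identically on disjoint intervals $(a_n,b_n)$, where $0<a_1<b_1<a_2<\cdots$ and $\sum_n((b_n-a_n)/a_n)^2=\infty$. If its Fourier transform vanishes on an interval of positive length, then the measure is zero.*

**Lemma 3.** *If $\mu$ is a nonzero finite positive measure on $\mathbb R$, then $h*\mu$ is not almost everywhere constant on any interval of positive length.*

*Proof.* The function $(\sin z/z)^3$ has Fourier transform supported in $[-3,3]$. The frequencies of $\sin^3z\cos18z$ are $\pm15,\pm17,\pm19,\pm21$. Hence $\widehat{\Psi'}$ is supported in $12\le|k|\le24$. It is continuous and not identically zero.

Suppose that $h*\mu$ is a.e. constant on an interval. Choose $\chi\in C_c^\infty$ with integral one and sufficiently small support. Then $\chi'*h*\mu$ vanishes on an interval. By (6) and dominated convergence, this function is the sum over $n$ of $\chi'*\Psi'(4^n\cdot)*\mu$. The summands have Fourier transforms
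$$\Gamma_n(k)=ik\,\hat\chi(k)\,\hat\mu(k)\,4^{-n}\widehat{\Psi'}(4^{-n}k).$$
These have disjoint supports and satisfy $|\Gamma_n|\le C|\hat\chi|$. Thus $\Gamma=\sum_n\Gamma_n$ is integrable, and its inverse transform is $\chi'*h*\mu$.

The function $\Gamma$ vanishes on each interval $(24\cdot4^n,48\cdot4^n)$. Beurling's theorem gives $\Gamma=0$ a.e. However, $\hat\chi\hat\mu$ has no zeros near the origin, so $\Gamma_n\not\equiv0$ for all sufficiently negative $n$. This is a contradiction. ∎

### D. Proof of Proposition 1

Let $\Omega=\{1\le|U|\le4\}$. Let $\mathcal V\subset C(\Omega)$ be the span of the functions $\mathcal ST^0_{\alpha\beta}$ and $\mathcal ST^1_{\alpha\beta}$, with $\alpha,\beta\in\mathcal A$. These series converge uniformly on $\Omega$ by Lemma 2. We claim that $\mathcal V$ contains a strictly positive function. Steps 1–3 derive a contradiction from the opposite assumption.

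*Step 1: a separating measure.* The strictly positive functions form an open convex cone in $C(\Omega)$. By the Hahn–Banach and Riesz theorems, some nonzero finite positive measure $\nu_0$ on $\Omega$ annihilates $\mathcal V$.

Define a positive measure $\nu$ on $\mathbb R^2\setminus\{0\}$ by $\int F\,d\nu=\int\mathcal SF\,d\nu_0$. Summing geometric series shows that
$$\int\min(|U|^5,|U|^3)\,d\nu<\infty.\tag{24}$$
In particular, $\nu$ is finite outside every neighborhood of zero.

The functions $T^0_{\alpha\beta}$ and $T^1_{\alpha\beta}$ are symmetric in $r,s$. We may therefore replace $\nu$ by its symmetrization under $r\leftrightarrow s$. Then, for all $\alpha,\beta\in\mathcal A$,
$$\int\alpha(r)\beta(s)\,d\nu=0,\qquad\int G_{\alpha\beta}(r,s)\,d\nu=0.\tag{25}$$

*Step 2: more test functions.* Let $\alpha\in C_c^\infty(\mathbb R\setminus\{0\})$ be odd. Write $\alpha'(\xi)=\int_0^\infty c(k)\cos k\xi\,dk$. Here $c$ decreases rapidly and $\int_0^\infty c=\alpha'(0)=0$. Consequently
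$$\alpha=\int_0^\infty c(k)\,\alpha_k\,dk,\qquad\alpha_k(\xi)=\frac{\sin k\xi}k-\sin\xi\in\mathcal A.$$
We have $|\alpha_k'(\xi)|\le(2+k^2)\min(\xi^2,1)$. For the pair $(\alpha_k,\alpha_l)$, both integrands in (25) are therefore bounded by
$$C(2+k^2)(2+l^2)\min(|U|^6,|U|^2),$$
with $C$ absolute. By bilinearity, (24) and Fubini's theorem, (25) holds for all odd $\alpha,\beta\in C_c^\infty(\mathbb R\setminus\{0\})$.

Cutting off at infinity and using dominated convergence, we further extend the first identity to all bounded smooth odd functions that vanish near zero.

*Step 3: the contradiction.* The measure $\nu$ is nonzero and symmetric, so it gives positive mass to $\{r\ne0\}$. Choose $\rho>0$ and an odd $\beta\in C_c^\infty(\{|\xi|>\rho\})$ that is nonnegative on $(0,\infty)$ and satisfies $\int|\beta(r)|\,d\nu>0$. Let $\alpha\in C_c^\infty(\{0<|\xi|<\rho\})$ be any odd function.

Write
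$$W_\alpha(r,s)=\int_0^rh\Big(\frac{\xi-s}2\Big)\alpha'(\xi)\,d\xi-\alpha^\sharp(s),\qquad\alpha^\sharp(s)=\int_0^sh(t/2)\,\alpha'(s-t)\,dt,$$
and likewise for $\beta$. The functions $\alpha^\sharp,\beta^\sharp$ are odd and bounded. They are smooth and vanish near zero, because $\alpha',\beta'$ are smooth and vanish near zero.

If $\alpha(r)\ne0$, then $\beta'$ vanishes between $0$ and $r$. If $\beta(r)\ne0$, then $|r|>\rho$. Since $h$ and $\alpha'$ are even, we obtain
$$G_{\alpha\beta}(r,s)=|\beta(r)|\int_0^\rho h\Big(\frac{\xi-s\operatorname{sgn}r}2\Big)\alpha'(\xi)\,d\xi-\beta(r)\alpha^\sharp(s)+\alpha(r)\beta^\sharp(s).$$
By Step 2, the left side and the last two terms each have zero $\nu$-integral.

Let $\mu$ be the image of $|\beta(r)|\,d\nu$ under $U\mapsto\frac12s\operatorname{sgn}r$. It is a nonzero finite positive measure, independent of $\alpha$, and
$$\int_0^\rho\alpha'(\xi)\,(h*\mu)(\xi/2)\,d\xi=0\qquad\text{for every }\alpha\in C_c^\infty(0,\rho).$$
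Thus $h*\mu$ is a.e. constant on $(0,\rho/2)$. This contradicts Lemma 3 and proves the claim.

*Step 4: small positive $\delta$.* By the claim and bilinearity, there are finite lists $\mathcal P_0,\mathcal P_1$ of pairs from $\mathcal A$ such that
$$\sum_{(\alpha,\beta)\in\mathcal P_1}\mathcal ST^1_{\alpha\beta}+\sum_{(\alpha,\beta)\in\mathcal P_0}\mathcal ST^0_{\alpha\beta}\ge2|U|^4\quad\text{on }\Omega.\tag{26}$$
These lists do not depend on $\delta$. Define
$$T=\sum_{\mathcal P_1}(T_{\alpha\beta}-T_{\beta\alpha})+\delta\sum_{\mathcal P_0}T_{\alpha\beta}.$$
After the factors $-1$ and $\delta$ are absorbed into the test functions, $T$ has the form required in Proposition 1. Properties 1 and 2 hold with constants independent of $\delta$.

By the convergence and the uniform bound in Lemma 2, $\mathcal ST/\delta$ tends uniformly on $\Omega$ to the left side of (26). Hence there is $\delta_0>0$ such that $\mathcal ST\ge\delta|U|^4$ on $\Omega$ for $0<\delta\le\delta_0$. Since $\mathcal ST(4U)=4^4\mathcal ST(U)$ and $\mathcal ST(0)=0$, the inequality holds on all of $\mathbb R^2$. For $\delta=0$ we have $T=0$, because $T^0_{\alpha\beta}=T^0_{\beta\alpha}$. This proves property 3. ∎
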